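\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\reach}{\operatorname{R}}
\newcommand{\CR}{\operatorname{CR}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\bu}{\mathbf{u}}

\title{Almost Sure Chain Reachable Robustness of\\ Smooth Discrete-Time Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinite-horizon reachable set of a system can be computed when it is robust, that is, when its closure equals the chain reachable set. We prove that one continuous input is enough to make this almost always the case. Consider smooth systems $x_{i+1}=f(x_i,u_i)$ that map a compact set $X\subseteq\R^n$ into its interior, with inputs in a convex semialgebraic body of dimension at least one, and fix a compact initial set. For almost every $f$, with respect to random perturbations of the whole map, the reachable set is robust. Moreover, every $\delta$-chain from the initial set ends within $O(\delta^{1/(n+1)})$ of a point that is truly reachable in $O(\delta^{-n})$ steps. In particular, robustness is $C^r$-generic for every $r\le\infty$. No invertibility, controllability or hyperbolicity is assumed.
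\end{abstract}

\section{Introduction}

Safety verification, like much else in control theory, comes down to finding the states that a system can reach in unbounded time. Simulation approximates this set from inside. Finite abstractions approximate it from outside, but they allow a small error at each step, so they converge to the chain reachable set, which may be much larger. Collins \cite{collins05,collins07} showed that the reachable set can be computed when its closure equals the chain reachable set, and that for general continuous systems no smaller over-approximation can be computed. This equality is called chain reachable robustness. Related hypotheses underlie the decidability and complexity results of \cite{franzle,asarin,bgh,blanc}.

These works rest on the belief that systems which are not robust are exceptional. Fitzsimmons and Liu \cite{FL} looked for a usable sufficient condition for robustness and found an obstruction instead; see also \cite{thesis}. They showed that on a compact connected space, a system that is robust from every point has only Lyapunov stable minimal sets, and has either one or infinitely many of them. They concluded that the hypothesis is probably too strong for applications, and asked for conditions under which it holds.

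We show that the belief is correct for smooth control systems, provided the initial set is chosen first. Our main result is Theorem~\ref{thm:main}. It concerns discrete-time systems that map a compact subset of $\R^n$ into its interior, with inputs in an interval, a box, a ball or any other convex semialgebraic body. It states that, from any fixed compact initial set, the reachable set of almost every such system is robust, at a polynomial rate. Here ``almost every'' means that the conclusion holds with probability one after any given system is perturbed by, for example, an arbitrarily small random power series in $(x,u)$. One scalar input suffices in every dimension. It follows that the usual grid abstraction almost surely attains accuracy $\epsilon$ with a number of cells polynomial in $1/\epsilon$. It also follows that almost every system is robust from almost every point, and that all its minimal sets are Lyapunov stable.

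Earlier results of this kind need either much more control authority or a weak topology. For continuous-time control-affine systems, Colonius and Kliemann \cite{CK} show that chain control sets are closures of control sets for all but countably many sizes of the control range. They assume the inner-pair condition, which asks that a slightly larger control range be able to move trajectories in every direction. Zmarrou and Homburg \cite{ZH} prove generic stability of the supports of stationary measures for random diffeomorphisms with as many noise parameters as state variables. Without inputs, replacing chains by orbits is the subject of connecting lemmas. Bonatti and Crovisier \cite{BC} prove one in the $C^1$ topology, and Shi and Wang \cite{SW} prove one in the $C^r$ topology for a class of partially hyperbolic diffeomorphisms with one-dimensional center.

The difficulty with few inputs comes from singular trajectories, along which the linearized system is not controllable. There a larger control range need not help. We show that, almost surely, such a trajectory has segments along which an approximate half-space is reachable. If the trajectory stays on the boundary of the reachable set, its past and its future then force that set to have a tangent half-space. The normals fit together into a continuous vector field, and pushing the system along this field absorbs all small errors.

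Several ingredients have precedents. That singular trajectories generically have corank one is known in continuous time \cite{BK,CJT}. Matching past and future to obtain a unique normal is in the spirit of Mather's graph theorem \cite{mather}. A global push along a transverse vector field is the perturbation used in \cite{SW}, following Gan and Shi.

Section~\ref{sec:prelim} fixes the setting, defines ``almost every'', and describes the singular trajectories of almost every system. Section~\ref{sec:main} constructs the perturbation and proves Theorem~\ref{thm:main} and its corollaries.

\section{Preliminaries}\label{sec:prelim}

Let $n,m\ge1$. Let $X\subseteq\R^n$ be compact, and let $U\subseteq\R^m$ be compact, convex and semialgebraic with nonempty interior. After a translation, $U$ contains the closed ball of some radius $r_0>0$ about $0$. Fix a closed ball $\Omega\subseteq\R^{n+m}$ whose interior contains $X\times U$. Let $\E=C^\infty(\Omega,\R^n)$ with its usual topology, and write $\|\cdot\|_0\le\|\cdot\|_1$ for the $C^0$ and $C^1$ norms. Our systems are the elements of the open set
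\[
\Sys=\{f\in\E: f(X\times U)\subseteq\interior X\},
\]
with dynamics
\begin{equation}\label{eq:dyn}
x_{i+1}=f(x_i,u_i),\qquad x_0\in X,\quad u_i\in U.
\end{equation}
We write $\B_\epsilon(A)$ for the open $\epsilon$-neighborhood of $A$ in $\R^n$. Compact sets are compared in the Hausdorff metric $\dist_H$. Throughout, $C$ is a nonempty compact subset of $X$.

\begin{definition}
Let $\reach^T[f,C]$ be the set of states reached by \eqref{eq:dyn} from $C$ in at most $T$ steps, and let $\reach[f,C]=\bigcup_{T\ge0}\reach^T[f,C]$.

A $\delta$-chain from $C$ is a sequence $y_0,\dots,y_N\in X$, $N\ge0$, with $y_0\in C$ and $|y_{i+1}-f(y_i,u_i)|<\delta$ for some $u_i\in U$. Let $\CR_\delta[f,C]$ be the set of endpoints of these chains, and let $\CR[f,C]=\bigcap_{\delta>0}\CR_\delta[f,C]$. We say that $f$ is robust from $C$ if
\[
\overline{\reach[f,C]}=\CR[f,C].
\]
\end{definition}

When $C$ is understood we write $K(f)=\overline{\reach[f,C]}$. This set is invariant: $f(K(f)\times U)\subseteq K(f)$. The following facts are standard; compare \cite[Lemma~1]{FL}. They hold for all continuous $f$ with $f(X\times U)\subseteq\interior X$, in the $C^0$ topology.

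\begin{prop}\label{prop:basic}
\begin{enumerate}
\item $f$ is robust from $C$ if and only if, for every $\epsilon>0$, there are $\delta>0$ and $T$ with $\overline{\CR_\delta[f,C]}\subseteq\B_\epsilon(\reach^T[f,C])$.
\item The pairs $(f,C)$ such that $f$ is robust from $C$ form a $G_\delta$ set.
\item If $f$ is robust from $C$, then $g\mapsto K(g)$ is continuous at $f$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $\overline{\CR_\delta}\subseteq\CR_{2\delta}$, the compact sets $\overline{\CR_\delta}$ decrease to $\CR$ as $\delta\to0$. The compact sets $\reach^T$ increase to a dense subset of $K(f)$, and $K(f)\subseteq\CR$. Item (1) follows by compactness.

If $(g,C')$ is close to $(f,C)$, then $\CR_{\delta/2}[g,C']\subseteq C'\cup\CR_\delta[f,C]$, and $\reach^T[g,C']$ is close to $\reach^T[f,C]$. So for fixed $\epsilon$ the condition in item (1) is open, which proves item (2). Item (3) follows from item (1) and the inclusions $\reach^T[g,C]\subseteq\reach[g,C]\subseteq\CR_\delta[f,C]$, valid when $\|g-f\|_0<\delta$.
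\end{proof}

\subsection{Negligible Sets of Systems}

\begin{definition}\label{def:ae}
A random series is a sum $f_0+\sum_{k\ge1}c_ke_k$ that converges in $\E$ almost surely, where $f_0,e_k\in\E$ are fixed, the span of the $e_k$ is $\|\cdot\|_1$-dense in $\E$, and the $c_k$ are independent real random variables with densities. A property holds for almost every $f$ if it holds almost surely for every random series. A set is negligible if almost every $f$ lies outside it.
\end{definition}

For example, the $e_k$ may be the vector-valued monomials in $(x,u)$, and the $c_k$ may be Gaussian or uniform with rapidly decreasing scales. Every nonempty open subset of $\E$ contains all the values of some random series, so a negligible set has dense complement. Since $f_0$ is arbitrary, a negligible Borel set is also shy in the sense of \cite{HSY}.

\begin{lem}\label{lem:fubini}
Fix a random series, an integer $l$ and a Borel set $\mathcal N\subseteq\E$. Suppose that $\{a\in\R^l: g+\sum_{k\le l}a_ke_k\in\mathcal N\}$ is Lebesgue null for every $g\in\E$. Then almost surely the series, and each of its partial sums with at least $l$ random terms, lies outside $\mathcal N$.

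The hypothesis holds if there is $w\in\operatorname{span}(e_1,\dots,e_l)$ such that $\{s\in\R:g+sw\in\mathcal N\}$ is null for every $g\in\E$.
\end{lem}

\begin{proof}
For the first statement, condition on $c_{l+1},c_{l+2},\dots$ and use that $(c_1,\dots,c_l)$ has a density. The second is Fubini's theorem in $\R^l$.
\end{proof}

Call $\mathcal A\subseteq\E$ \emph{thin} if there are $w\in\E$ and $\kappa>0$ such that
\[
\|g-h-tw\|_0\ge\kappa t\qquad\text{for all }g,h\in\mathcal A,\ t>0.
\]
A thin set lies in a Lipschitz hypersurface: it is a Lipschitz graph in the direction $w$. Its closure satisfies the same inequality, and so meets each line with direction $\tilde w$ at most once whenever $\|\tilde w-w\|_0<\kappa$. By Lemma~\ref{lem:fubini}, thin sets are negligible.

\subsection{Singular Trajectories}

For $f\in\Sys$, let $\Phi^f_N(x,\bu)$ be the state reached from $x$ with the inputs $\bu=(u_0,\dots,u_{N-1})$. This map is smooth on a neighborhood of $X\times U^N$. A point $(x,\bu)\in X\times U^N$ is called a \emph{window} of length $N$. It is \emph{critical} if $\partial_\bu\Phi^f_N(x,\bu)$ is not onto.

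We identify the infinite trajectories $\gamma=(x_i,u_i)_{i\ge0}$ of $f$ with the points of the compact space $X\times U^{\N}$. Along a trajectory we write
\[
A_i=\partial_xf(x_i,u_i),\qquad B_i=\partial_uf(x_i,u_i).
\]
The pair $(x_i,u_i)$ is a \emph{step}. It is \emph{clean} if $A_i$ is invertible and $u_i\in\interior U$. The window $[i,j]$ of $\gamma$ is $(x_i,u_i,\dots,u_{j-1})$. We call $\gamma$ \emph{singular} if every window $[0,j]$ is critical, in which case every window $[i,j]$ is critical. Covectors are written as row vectors.

\begin{definition}\label{def:regular}
A window $(x,\bu)$ of length $N$ is good if:
\begin{enumerate}
\item all its steps are clean;
\item $\partial_\bu\Phi_N^f(x,\bu)$ has rank $n-1$;
\item no submanifold of $\R^{mN}$ of dimension $mN-n+1$ through $\bu$ consists of critical points of $\Phi^f_N(x,\cdot)$.
\end{enumerate}
A system $f\in\Sys$ is regular if each of its singular trajectories has two consecutive good windows $[j-N,j]$ and $[j,j+N]$.
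\end{definition}

To prove that almost every system is regular we use a form of multijet transversality that allows trajectories to revisit states. Let $(V,E)$ be a finite directed graph, with loops and multiple edges allowed, in which the edge $e$ runs from $e^-$ to $e^+$. A \emph{configuration} is a choice of $x_v\in\R^n$ and $u_e\in\R^m$, for $v\in V$ and $e\in E$, such that the points $(x_{e^-},u_e)$ are pairwise distinct and lie in $\interior\Omega$. It is \emph{realized} by $f$ if $f(x_{e^-},u_e)=x_{e^+}$ for all $e$. Its \emph{data} are
\[
\big(u_e,\ \partial_xf(x_{e^-},u_e),\ \partial_uf(x_{e^-},u_e)\big)_{e\in E}\in\big(\R^m\times\R^{n\times n}\times\R^{n\times m}\big)^E.
\]

\begin{lem}\label{lem:count}
Let $S$ be a semialgebraic set of data with codimension at least $c$. For almost every $f$, the configurations realized by $f$ with data in $S$ form a finite union of submanifolds of dimension at most
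\[
n(|V|-|E|)+m|E|-c.
\]
In particular there are none if this number is negative.
\end{lem}

\begin{proof}
The configurations form an open subset $Z$ of $\R^{n|V|+m|E|}$. Let $\Xi_f$ send a configuration to the vectors $f(x_{e^-},u_e)-x_{e^+}$ together with the data. The set $\{0\}\times S$ is a finite union of smooth submanifolds of codimension at least $n|E|+c$ \cite[Chapter~2]{BCR}. It suffices to show, for each of these submanifolds $\Sigma$ and each compact $Z_0\subseteq Z$, that $\Xi_f$ is almost surely transverse to $\Sigma$ on $Z_0$. The set of $f$ for which this fails is $F_\sigma$, as one sees by exhausting $\Sigma$ with compact sets.

Fix a random series. Elements of $\E$ can have arbitrary $1$-jets at finitely many distinct points. By density and compactness there is an $l$ such that elements of $\operatorname{span}(e_1,\dots,e_l)$ can have arbitrary $1$-jets at the points $(x_{e^-},u_e)$ of any configuration near $Z_0$. Hence, for every $g\in\E$, the map $(a,z)\mapsto\Xi_{g+\sum a_ke_k}(z)$ is a submersion for $z$ near $Z_0$. The parametric transversality theorem \cite[Chapter~3]{hirsch} gives transversality for almost every $a\in\R^l$, and Lemma~\ref{lem:fubini} applies.
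\end{proof}

We will estimate codimensions by the following rule \cite[Chapter~2]{BCR}: the union of a semialgebraic family of sets of codimension at least $c$, depending on $k$ parameters, has codimension at least $c-k$.

\begin{thm}\label{thm:regular}
Almost every $f\in\Sys$ is regular.
\end{thm}

\begin{proof}
We use Lemma~\ref{lem:count} for countably many graphs and sets $S$, none of which depends on $f$. So we may assume that all its conclusions hold. The graph of a window has one vertex for each distinct state and one edge for each distinct step. It is connected, so $|V|\le|E|+1$. Let $\gamma$ be a singular trajectory.

\emph{Step 1: covectors.} We claim that there are unit covectors $p_i$ and numbers $\lambda_i\ge0$ with
\begin{equation}\label{eq:lift}
p_{i+1}B_i=0,\qquad p_{i+1}A_i=\lambda_ip_i\qquad(i\ge0).
\end{equation}
By compactness it suffices to solve \eqref{eq:lift} for $i<N$, and we do so by induction on $N$. The case $N=0$ is trivial. Choose $q_N\ne0$ annihilating the image of $\partial_\bu\Phi_N^f$, and put $q_i=q_{i+1}A_i$. Then $q_{i+1}B_i=0$ for $i<N$. If no $q_i$ vanishes, normalize them. Otherwise let $k$ be the largest index with $q_k=0$. Normalize $q_{k+1},\dots,q_N$, set $\lambda_k=0$, and take $p_0,\dots,p_k$ from the induction hypothesis.

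Consider a window with $k$ pairwise distinct steps, of which $\ell$ are not clean. Its covectors depend on $(k+1)(n-1)$ parameters. Once they are fixed, \eqref{eq:lift} puts $m$ linear conditions on each $B_i$ and $n-1$ linear conditions on each $A_i$. The linear space left for $A_i$ contains invertible matrices, and $\partial U$ has codimension one. So each step that is not clean adds one condition. The data therefore lie in a set of codimension at least $mk-(n-1)+\ell$, and Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:count}
n(|V|-k)+n-1-\ell\ge0.
\end{equation}
If $\lambda_i=0$ at the first step of the window, then the first covector is not needed and there are $n$ conditions on the first matrix. The codimension is then at least $mk+1$, so in that case
\begin{equation}\label{eq:birth}
|V|>k.
\end{equation}

\emph{Step 2: a dichotomy.} We claim that some tail of $\gamma$ either has pairwise distinct states, or is periodic with pairwise distinct states in a period.

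Suppose that every tail repeats a state. Choose $a$ and $k\ge1$ such that $x_{a+k}=x_a$ and $x_a,\dots,x_{a+k-1}$ are distinct. If $u_{i+k}=u_i$ for all $i\ge a$, we are done. Otherwise let $b\ge a$ be the least index with $u_{b+k}\ne u_b$. Then $x_{b+k}=x_b$, and $x_b,\dots,x_{b+k-1}$ are distinct. Let $j>b+k$ be the least index with $x_j\in\{x_b,\dots,x_{j-1}\}$. The only coincidence among $x_b,\dots,x_{j-1}$ is $x_b=x_{b+k}$, and there the inputs differ. Thus the window $[b,j]$ has $j-b$ distinct steps and only $j-b-1$ distinct states. This contradicts \eqref{eq:count}.

\emph{Step 3: a tail with distinct states.} By \eqref{eq:count}, at most $2n-1$ steps of the tail fail to be clean. Pass to a later tail on which all steps are clean. Suppose that $\partial_\bu\Phi^f_N$ has rank at most $n-2$ on one of its windows. Then a two-dimensional space of covectors annihilates the image. This space depends on $2(n-2)$ parameters. Pulled back by the invertible matrices $A_i$, it puts $2m$ conditions on each $B_i$. Lemma~\ref{lem:count} gives $3n-4-mN\ge0$. Hence every window of length $3n$ in this tail satisfies conditions (1) and (2) of Definition~\ref{def:regular}.

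\emph{Step 4: a periodic tail.} Shift time so that $\gamma$ has period $k$, with $k$ distinct states. Applying \eqref{eq:birth} to each window of length $k$ shows that no $\lambda_i$ vanishes. After rescaling we obtain covectors $q_i\ne0$ with $q_{i+1}A_i=q_i$ and $q_{i+1}B_i=0$.

Let $P=A_{k-1}\cdots A_0$, let $H$ be $\partial_\bu\Phi_k^f$ on the window $[0,k]$, and put
\[
Q=\{q: qP^iH=0\text{ for all }i\ge0\}.
\]
Then $QP\subseteq Q$. By the Cayley--Hamilton theorem, $Q$ is the annihilator of the image of $\partial_\bu\Phi^f_{jk}$ for every $j\ge n$. In particular $q_{nk}\in Q$. The space $W=QP^n\subseteq Q$ satisfies $WP=W$, and it contains $q_0$. So $r=\dim W\ge1$.

The spaces $W_k=W$ and $W_i=W_{i+1}A_i$, $0\le i<k$, all have dimension $r$, and $W_0=W_k$. They depend on $kr(n-r)$ parameters. Once they are fixed, $W_{i+1}A_i\subseteq W_i$ puts $r(n-r)$ linear conditions on $A_i$, and $W_{i+1}B_i=0$ puts $rm$ conditions on $B_i$. As in Step 1, each of the $\ell$ steps of the period that are not clean adds one more. Lemma~\ref{lem:count} gives $mk-rmk-\ell\ge0$, so $r=1$ and $\ell=0$.

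Thus $P$ is invertible and $Q=W$ is a line. Hence the windows of length $3nk$ that start at multiples of $k$ satisfy conditions (1) and (2).

\emph{Step 5: condition (3).} Consider all critical windows of length $N$ whose steps are clean. There are finitely many patterns of coincidences among their states and steps; fix one. A unit covector annihilating the image of $\partial_\bu\Phi_N^f$ depends on $n-1$ parameters. Its pullbacks are nonzero and do not involve the matrices $B_i$. Choosing one occurrence of each edge, we get $m$ conditions on the matrix $\partial_uf$ at each edge. By Lemma~\ref{lem:count}, these windows form a set of Hausdorff dimension at most
\[
n(|V|-|E|)+n-1\le2n-1.
\]
Being clean is an open condition, and $mN-n+1>2n-1$ when $N\ge3n$. So the windows found in Steps 3 and 4 also satisfy condition (3).
\end{proof}

\section{Almost Sure Robustness in Compact Spaces}\label{sec:main}

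We begin by showing that a good window reaches an approximate half-space, and that it does so uniformly under perturbation.

\begin{lem}\label{lem:half}
Every good window of $f\in\Sys$, of length $N$, has an open neighborhood $\mathcal W\subseteq X\times U^N$ and a continuous field $p$ of unit covectors on $\mathcal W$ with the following properties.

Let $(x,\bu)\in\mathcal W$. Then $A=\partial_x\Phi_N^f(x,\bu)$ is invertible. For every $\epsilon>0$ there is $\rho>0$ such that
\[
\Phi_N^g(x',\bu')+\zeta\in\Phi^g_N(x'+\xi,U^N)
\]
whenever $\|g-f\|_1$, $|(x',\bu')-(x,\bu)|$, $|\xi|$ and $|\zeta|$ are less than $\rho$, $x'+\xi\in X$, and
\begin{equation}\label{eq:half}
p(x,\bu)\,(\zeta-A\xi)\le-\epsilon(|\xi|+|\zeta|).
\end{equation}
\end{lem}

\begin{proof}
Let $(x_*,\bu_*)$ be the good window and $y_*$ its endpoint. Choose orthonormal coordinates $y=(y^\parallel,y^\perp)\in\R^{n-1}\times\R$ in which the image of $\partial_\bu\Phi_N^f$ is $\{y^\perp=0\}$. Split the input coordinates as $\bu=(a,b)$, with $a\in\R^{n-1}$, so that $\partial_a(\Phi_N^f)^\parallel$ is invertible. Put
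\[
\Theta_g(x,a,b)=\big(x,\ \Phi_N^g(x,a,b)^\parallel,\ b\big).
\]
By the inverse function theorem, $(x_*,\bu_*)$ has a neighborhood, with all inputs in $U$, that $\Theta_g$ maps diffeomorphically onto an open set for every $g$ that is $C^1$-close to $f$. These open sets contain a fixed product of three closed balls centered at $(x_*,y_*^\parallel,b_*)$. On this product define $h_g=(\Phi_N^g)^\perp\circ\Theta_g^{-1}$. Then $h_g\to h_f$ in $C^1$ as $\|g-f\|_1\to0$. Let
\[
\sigma_g(x,y,b)=y^\perp-h_g(x,y^\parallel,b).
\]
If $x\in X$ and $\sigma_g(x,y,b)=0$, then $y\in\Phi_N^g(x,U^N)$.

In the coordinates $(y^\parallel,b)$, the map $\Phi^f_N(x_*,\cdot)$ is $(y^\parallel,b)\mapsto(y^\parallel,h_f(x_*,y^\parallel,b))$. It is critical exactly where $\partial_bh_f=0$. Since $b$ has $mN-n+1$ coordinates, condition (3) of Definition~\ref{def:regular} shows that $b\mapsto h_f(x_*,y_*^\parallel,b)$ is not constant. After changing the sign of $y^\perp$ if necessary, there is a $b_1$ with $\sigma_f(x_*,y_*,b_1)>0$. This inequality persists for $(g,x,y)$ in a neighborhood of $(f,x_*,y_*)$. On that neighborhood, the intermediate value theorem on the segment from $b$ to $b_1$ gives, for $x\in X$,
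\begin{equation}\label{eq:ivt}
\sigma_g(x,y,b)\le0\ \Longrightarrow\ y\in\Phi^g_N(x,U^N).
\end{equation}

Take $\mathcal W$ so small that, for $(x,\bu)\in\mathcal W$, the matrix $A$ is invertible and the point $(x,\Phi^f_N(x,\bu),b)$ is interior to the region where \eqref{eq:ivt} applies. Define $p(x,\bu)=\partial_y\sigma_f/|\partial_y\sigma_f|$, evaluated at that point. Note that $|\partial_y\sigma_f|\ge1$.

We have $\sigma_g(x',\Phi_N^g(x',\bu'),b')=0$ identically. Differentiating in $x'$, with $g=f$, gives $\partial_x\sigma_f=-\partial_y\sigma_f\,A$. So for small $\rho$ the mean value theorem yields
\[
\sigma_g\big(x'+\xi,\ \Phi_N^g(x',\bu')+\zeta,\ b'\big)\le|\partial_y\sigma_f|\;p(x,\bu)(\zeta-A\xi)+\epsilon(|\xi|+|\zeta|).
\]
The right side is at most $0$ by \eqref{eq:half}, and \eqref{eq:ivt} finishes the proof.
\end{proof}

The next theorem is the heart of the paper. It provides a direction $w$ such that a chain which starts near the reachable set and drifts in the direction $-w$ meets a truly reachable point within a bounded time.

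\begin{thm}\label{thm:return}
Let $f\in\Sys$ be regular and let $K=\overline{\reach[f,C]}$. There are $w\in\E$, $L\in\N$ and $\rho\in(0,1]$ with the following property. Suppose that $g\in\Sys$, $\|g-f\|_1\le\rho$ and $0<t\le\rho$. Suppose that $y_i\in X$ and $u_i\in U$ satisfy $\dist(y_0,K)\le\rho$ and
\begin{equation}\label{eq:drift}
\big|y_{i+1}-g(y_i,u_i)+t\,w(y_i,u_i)\big|\le\rho t\qquad(0\le i<L).
\end{equation}
Then, for some $1\le j\le L$,
\[
y_j\in\Phi_j^g(y_0,U^j)\cup\reach^L[g,C].
\]
The map $w$ may be chosen from any prescribed $\|\cdot\|_0$-dense subset of $\E$.
\end{thm}

\begin{proof}
It suffices to find a continuous $w$ on $\Omega$, since we may then change it by at most $\rho/2$ and halve $\rho$.

Call a point $x$ \emph{secure} if there are $T$ and a neighborhood of $x$ in $\R^n$ that lies in $\reach^T[g,C]$ for all $g$ that are $C^1$-close to $f$. The secure points form an open set. Let $\Lc$ be the set of trajectories of $f$ such that $x_0\in K$ and no $x_i$ with $i\ge1$ is secure. Let $\Lc_s$ consist of the singular trajectories in $\Lc$. Both sets are compact, and their trajectories stay in $K$.

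\emph{Step 1: tangent half-spaces.} For $x\in K$, let $T_K(x)$ be the tangent cone, that is, the closed cone of all limits of $(z_k-x)/s_k$ with $z_k\in K$ and $s_k\downarrow0$. By invariance, $A_iT_K(x_i)\subseteq T_K(x_{i+1})$ along every trajectory in $K$.

Take a trajectory in $\Lc_s$, with good windows $[j-N,j]$ and $[j,j+N]$. Let $\Oc$ be the open set of trajectories whose windows at these times lie in the two neighborhoods given by Lemma~\ref{lem:half}. For $\gamma\in\Oc$, let $p(\gamma)$ be the covector of the first window. We claim that
\begin{equation}\label{eq:tangent}
T_K(x_j)=\{\zeta: p(\gamma)\zeta\le0\}\qquad\text{for all }\gamma\in\Oc\cap\Lc.
\end{equation}

If $p(\gamma)\zeta<0$, then Lemma~\ref{lem:half} with $g=f$ and $\xi=0$ shows that $x_j+s\zeta$ is reachable from $x_{j-N}\in K$ for small $s>0$. So $T_K(x_j)$ contains the half-space in \eqref{eq:tangent}.

Now let $(x_j,\bu)$ be the second window, and let $q$ and $A$ be its covector and matrix from Lemma~\ref{lem:half}. Suppose that $qA$ is positive somewhere on $T_K(x_j)$. Since $\reach[f,C]$ is dense in $K$, there are $\epsilon>0$ and points $z\in\reach[f,C]$ arbitrarily close to $x_j$ with
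\[
qA(z-x_j)>\epsilon|z-x_j|.
\]
Fix such a $z$ within the radius that Lemma~\ref{lem:half} gives for this $\epsilon$, and say it is reached in $T$ steps. The same initial state and inputs give a point $z_g\in\reach^T[g,C]$, and $z_g\to z$ as $g\to f$. For $g$ near $f$ and $y$ near $x_{j+N}$, the vectors
\[
\xi=z_g-x_j,\qquad\zeta=y-\Phi^g_N(x_j,\bu)
\]
satisfy \eqref{eq:half} for the second window. Hence $y\in\reach^{T+N}[g,C]$. So $x_{j+N}$ is secure, contrary to $\gamma\in\Lc$.

Thus $T_K(x_j)\subseteq\{\xi:qA\xi\le0\}$, where $qA\ne0$. Two nested half-spaces whose boundaries pass through the origin are equal. This proves \eqref{eq:tangent}.

\emph{Step 2: an outward vector field.} Write $\Lc_s$ as a finite union of compact sets $\Lc^\alpha$, each contained in an open set $\Oc^\alpha$ from Step 1, with time $j_\alpha$ and covector $p^\alpha$. Let $J=\max_\alpha j_\alpha$. (If $\Lc_s$ is empty, take $v=0$ and $\Oc^+=\emptyset$ below.)

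The pairs $(x_{j_\alpha},p^\alpha(\gamma)^\top)$, over all $\alpha$ and $\gamma\in\Lc^\alpha$, form a compact set. By \eqref{eq:tangent}, the first entry determines the second. So this set is the graph of a continuous unit vector field $\nu$ on a compact set $Y\subseteq K$. Extend $\nu$ to a continuous vector field on $\R^n$.

For $\gamma\in\Lc^\alpha$ and $1\le i\le j_\alpha$, put $p_i=p^\alpha(\gamma)A_{j_\alpha-1}\cdots A_i$, the product being empty when $i=j_\alpha$. These covectors may vanish. All the pairs $(x_i,p_i)$ obtained in this way form a compact set $\mathcal P$. By \eqref{eq:tangent} and invariance of the tangent cones, $p_i\le0$ on $T_K(x_i)$. If $x_i\in Y$, this cone is the half-space with outer normal $\nu(x_i)$, so $p_i\nu(x_i)\ge0$. Therefore the compact set
\[
\big\{x: p\,\nu(x)\le-\tfrac1{2J}\text{ for some }(x,p)\in\mathcal P\big\}
\]
is disjoint from $Y$. Choose a continuous $\chi:\R^n\to[0,1]$ that is $0$ on this set and $1$ on $Y$, and let $v=\chi\nu$.

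Along any trajectory define
\[
d_0=0,\qquad d_{i+1}=A_id_i+v(x_{i+1}).
\]
For $\gamma\in\Lc^\alpha$ we get
\[
p^\alpha(\gamma)\,d_{j_\alpha}=\sum_{i=1}^{j_\alpha}p_i\,v(x_i)\ge1-\frac{j_\alpha-1}{2J}>0.
\]
Hence $\Lc_s$ is contained in the open set
\[
\Oc^+=\bigcup_\alpha\big\{\gamma\in\Oc^\alpha:p^\alpha(\gamma)\,d_{j_\alpha}>0\big\}.
\]

\emph{Step 3: the direction $w$.} Let $H_j$ denote $\partial_\bu\Phi^f_j$ on the window $[0,j]$. When it is onto, let $H_j^\dagger=H_j^\top(H_jH_j^\top)^{-1}$. The compact set $\Lc\setminus\Oc^+$ contains no singular trajectory. So there is $\Lambda>0$ such that each trajectory in it has a time $j$ with
\begin{equation}\label{eq:Lambda}
H_j\text{ onto},\qquad 2\|H_j^\dagger\|\,|d_j|<\Lambda r_0.
\end{equation}
Define
\[
w(x,u)=v(f(x,u))+\Lambda\,\partial_uf(x,u)\,u.
\]

\emph{Step 4: conclusion.} Suppose that, for every $k$, the statement fails with $L=k$ and $\rho=1/k$. Let $g_k,t_k,y_i^k,u_i^k$ be the counterexamples. After passing to a subsequence, $(y_i^k,u_i^k)\to(x_i,u_i)$ for every $i$. The limit is a trajectory $\gamma$ of $f$ with $x_0\in K$. If some $x_i$ with $i\ge1$ were secure, we would have $y_i^k\in\reach^k[g_k,C]$ for large $k$. So $\gamma\in\Lc$.

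Put $\hat u_i^k=(1-\Lambda t_k)u_i^k$. For large $k$, convexity shows that $U$ contains the ball of radius $\Lambda r_0t_k$ about $\hat u_i^k$. Let $z_i^k$ be the trajectory of $g_k$ from $y_0^k$ with these inputs. We claim that, for each fixed $i$,
\begin{equation}\label{eq:deviation}
y_i^k-z_i^k=-t_kd_i+o(t_k).
\end{equation}
This is trivial for $i=0$. If it holds for $i$, then \eqref{eq:drift} and $\|g_k-f\|_1\to0$ give
\begin{align*}
y_{i+1}^k-z_{i+1}^k&=A_i(y_i^k-z_i^k)+\Lambda t_kB_iu_i-t_kw(x_i,u_i)+o(t_k)\\
&=-t_k\big(A_id_i+v(x_{i+1})\big)+o(t_k),
\end{align*}
which is \eqref{eq:deviation} for $i+1$.

Suppose that $\gamma\in\Oc^+$, say $\gamma\in\Oc^\alpha$ and $p^\alpha(\gamma)d_j>0$ with $j=j_\alpha$. Apply Lemma~\ref{lem:half} to the window $[j-N,j]$ of $\gamma$. Take $(x',\bu')$ to be the corresponding window of $(z^k_i,\hat u^k_i)$, and take $\xi=0$ and $\zeta=y_j^k-z_j^k$. By \eqref{eq:deviation}, condition \eqref{eq:half} holds for large $k$ with $\epsilon=p^\alpha(\gamma)d_j/(2|d_j|)$. Hence
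\[
y_j^k\in\Phi_N^{g_k}(z^k_{j-N},U^N)\subseteq\Phi_j^{g_k}(y_0^k,U^j),
\]
a contradiction.

Suppose instead that $\gamma\notin\Oc^+$, and take $j$ as in \eqref{eq:Lambda}. Let $\hat\bu^k=(\hat u_0^k,\dots,\hat u^k_{j-1})$. For large $k$, the map
\[
\eta\mapsto\Phi_j^{g_k}(y_0^k,\hat\bu^k+H_j^\dagger\eta)
\]
sends $0$ to $z_j^k$, and its derivative is within $1/2$ of the identity on a fixed ball about $0$ in $\R^n$. By the contraction mapping principle, it takes the value $y_j^k$ at some $\eta$ with $|\eta|\le2|y_j^k-z_j^k|$. By \eqref{eq:Lambda} and \eqref{eq:deviation}, $|H_j^\dagger\eta|<\Lambda r_0t_k$ for large $k$. So the corrected inputs lie in $U$, and again $y_j^k\in\Phi_j^{g_k}(y_0^k,U^j)$, a contradiction.
\end{proof}

Iterating this theorem lets us compare the chains of one system with the trajectories of another.

\begin{prop}\label{prop:compare}
Let $f,K,w,L,\rho$ be as in Theorem~\ref{thm:return}. There is $M_0$ with the following property. Suppose that $g,h\in\Sys$ and $0<t\le\rho$ satisfy
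\[
\|g-f\|_1\le\rho,\qquad\|g-h-tw\|_0\le\rho t/2,\qquad\reach[g,C]\subseteq\B_\rho(K).
\]
Then
\[
\CR_{\rho t/4}[h,C]\subseteq\B_{M_0t}\big(\reach^{M_0t^{-n}}[g,C]\big).
\]
\end{prop}

\begin{proof}
Let $\delta=\rho t/4$, and partition $X$ into $O(t^{-n})$ cells of diameter at most $\delta$. Here and below, implied constants do not depend on $g$, $h$ or $t$.

Given a $\delta$-chain of $h$ from $C$, we first shorten it. Keep its first point. After each kept point other than the endpoint, keep the last point of the chain that lies in the same cell as the successor of that kept point. Apart from the first point, each cell is used at most once. We obtain a $2\delta$-chain $y_0,\dots,y_N$ of $h$ with the same endpoints and with $N=O(t^{-n})$. Each of its steps satisfies the inequality in \eqref{eq:drift}.

We have $y_0\in\reach^L[g,C]$. Suppose that $y_i\in\reach^{i+L}[g,C]$ and $i+L\le N$. Then $\dist(y_i,K)<\rho$, so Theorem~\ref{thm:return} gives $1\le j\le L$ with $y_{i+j}\in\reach^{i+j+L}[g,C]$. Repeating this, we find an index $i$ with $N-L<i\le N$ and $y_i\in\reach^{i+L}[g,C]$.

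From $y_i$, apply the remaining inputs of the chain to $g$. There are fewer than $L$ steps, each with error at most $(\|w\|_0+\rho)t$, and $g$ has Lipschitz constant at most $\|f\|_1+1$. We arrive at a point of $\reach^{N+L}[g,C]$ within $O(t)$ of $y_N$.
\end{proof}

We can now show that, among regular systems, failure of robustness has codimension at least one.

\begin{thm}\label{thm:thin}
Fix $C$. The regular systems that are not robust from $C$ lie in a countable union of thin sets. Furthermore, a regular system $f$ is robust from $C$ if and only if $g\mapsto K(g)$ is continuous at $f$ in the $C^\infty$ topology.
\end{thm}

\begin{proof}
Let $f$ be regular and not robust, and pick $y\in\CR[f,C]\setminus K(f)$. Apply Theorem~\ref{thm:return}, with $w$ taken from a fixed countable dense subset of $\E$. Choose a rational $\kappa\in(0,\rho/2]$ with $(M_0+1)\kappa<\dist(y,K(f))$. We claim that, for $g\in\Sys$ and $0<t\le\kappa$,
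\begin{equation}\label{eq:jump}
\|g-f\|_1\le\kappa,\quad\|g-f-tw\|_0\le\kappa t\quad\Longrightarrow\quad\dist_H(K(g),K(f))\ge\kappa.
\end{equation}
Otherwise $\reach[g,C]\subseteq\B_\kappa(K(f))$. Proposition~\ref{prop:compare} with $h=f$ then puts $y$ within $M_0t+\kappa$ of $K(f)$, which is impossible.

Taking $g=f+tw$ in \eqref{eq:jump} shows that $K$ is discontinuous at $f$. With Proposition~\ref{prop:basic}, this proves the last statement of the theorem. Taking $g=f$ shows that $\|w\|_0>\kappa$.

There are countably many pairs $(w,\kappa)$. Consider the systems $f$ that were assigned a given pair. By separability, they can be split into countably many pieces such that any $f,g$ in the same piece satisfy
\[
\|g-f\|_1\le\min\{\kappa,\ \kappa(\|w\|_0-\kappa)\},\qquad\dist_H(K(g),K(f))<\kappa.
\]
Suppose that $\|g-f-tw\|_0\le\kappa t$ for such $f,g$ and some $t>0$. Then $t(\|w\|_0-\kappa)\le\|g-f\|_0$, so $t\le\kappa$. This contradicts \eqref{eq:jump}. Hence every piece is thin.
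\end{proof}

Near a regular robust system, Proposition~\ref{prop:compare} says that the reachable set is almost monotone in the direction $w$. Monotone functions are differentiable almost everywhere, and this gives the rates in our main result.

\begin{thm}\label{thm:main}
Let $X\subseteq\R^n$ be compact, and let $U\subseteq\R^m$, $m\ge1$, be compact, convex and semialgebraic with nonempty interior. Fix a nonempty compact set $C\subseteq X$ and a Lipschitz function $\varphi:X\to\R$. For almost every $f\in\Sys$ there is a constant $M$ such that the following hold.
\begin{enumerate}
\item $f$ is robust from $C$, that is, $\overline{\reach[f,C]}=\CR[f,C]$.
\item For all $0<\delta\le1$,
\[
\CR_\delta[f,C]\subseteq\B_{M\delta^{1/(n+1)}}\big(\reach^{M\delta^{-n}}[f,C]\big).
\]
\item For all $0<\delta\le1$,
\[
\sup_{\CR_\delta[f,C]}\varphi\ \le\ \sup_{\reach^{M\delta^{-n}}[f,C]}\varphi\ +\ M\delta.
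\]
\end{enumerate}
\end{thm}

\begin{proof}
Item (1) follows from Theorems~\ref{thm:regular} and~\ref{thm:thin}, since thin sets are negligible.

Let $\Psi$ be a real function on the nonempty subsets of $X$ for which there is a constant $c$ with
\begin{equation}\label{eq:Psi}
A\subseteq\B_r(A')\ \Longrightarrow\ \Psi(A)\le\Psi(A')+cr.
\end{equation}
Such a function is bounded and monotone. We claim that for almost every $g\in\Sys$ there is an $M$ with
\begin{equation}\label{eq:rate}
\Psi(\CR_\delta[g,C])-\Psi\big(\reach^{M\delta^{-n}}[g,C]\big)\le M\delta\qquad(0<\delta\le1).
\end{equation}

Let $\mathcal N$ be the set of $g\in\Sys$ with no such $M$. We first check that it is Borel. It is enough to test integers $M$ and the values $\delta=2^{-k}$. The function $g\mapsto\Psi(\reach^T[g,C])$ is continuous. The function $g\mapsto\Psi(\CR_\delta[g,C])$ is lower semicontinuous, because $\Psi(A)$ is the supremum of $\Psi$ over the finite subsets of $A$, and finitely many $\delta$-chains persist under small perturbations.

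Fix a random series, and let $f$ be regular and robust from $C$. Apply Theorem~\ref{thm:return} with $w$ in the span of the $e_k$. By Proposition~\ref{prop:basic}, there is an open $\|\cdot\|_1$-ball $\mathcal V\subseteq\Sys$ about $f$, of radius at most $\rho$, on which $\reach[g,C]\subseteq\B_\rho(K(f))$.

Consider any line $g_s=g+sw$, and let $I$ be the open interval of $s$ with $g_s\in\mathcal V$. For $s-t,s\in I$ and $0<t\le\rho$, Proposition~\ref{prop:compare} gives
\begin{equation}\label{eq:line}
\CR_{\rho t/4}[g_{s-t},C]\subseteq\B_{M_0t}\big(\reach^{M_0t^{-n}}[g_s,C]\big).
\end{equation}
Put $\psi(s)=\Psi(\reach[g_s,C])$. By \eqref{eq:Psi} and \eqref{eq:line}, the function $\psi(s)+cM_0s$ is nondecreasing on $I$. By Lebesgue's theorem, $\psi$ has a finite derivative at almost every $s\in I$. At such a point, \eqref{eq:line} applied at $s+t$ and at $s$ gives, as $t\downarrow0$,
\[
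\Psi(\CR_{\rho t/4}[g_s,C])-\Psi\big(\reach^{M_0t^{-n}}[g_s,C]\big)\le\psi(s+t)-\psi(s-t)+2cM_0t=O(t).
\]
This is \eqref{eq:rate} for $g_s$ and small $\delta$. The remaining $\delta$ are covered by enlarging $M$.

So every line with direction $w$ meets $\mathcal N\cap\mathcal V$ in a null set. By Lemma~\ref{lem:fubini}, the random series almost surely avoids $\mathcal N\cap\mathcal V$. By separability, countably many of the balls $\mathcal V$ cover all regular robust systems, and hence almost every system. This proves the claim.

Item (3) is \eqref{eq:rate} for $\Psi(A)=\sup_A\varphi$. For item (2), take
\[
\Psi(A)=-\int_{X'}\dist(z,A)\,dz,\qquad X'=\B_{\operatorname{diam}X}(X).
\]
Suppose that $A'\subseteq A\subseteq X$ and that $y\in A$ has $\dist(y,A')=r>0$. On the ball $\B_{r/4}(y)\subseteq X'$ we have $\dist(z,A')-\dist(z,A)\ge r/2$, and elsewhere this difference is nonnegative. So $\Psi(A)-\Psi(A')\ge c'r^{n+1}$, where $c'>0$ depends only on $n$. With $A=\CR_\delta[f,C]$ and $A'=\reach^{M\delta^{-n}}[f,C]$, inequality \eqref{eq:rate} gives $r=O(\delta^{1/(n+1)})$. Item (2) follows after enlarging $M$.
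\end{proof}

Item (2) makes the $\epsilon$--$\delta$ condition of \cite[Lemma~1]{FL} quantitative. Item (3) has a direct meaning for safety. Take $\varphi$ to be minus the distance to a fixed unsafe set. Then, almost surely, errors of size $\delta$ at every step reduce the safety margin by only $O(\delta)$, even though they act for unbounded time.

\begin{cor}
Fix $C$.
\begin{enumerate}
\item For every $r\in\{0,1,\dots,\infty\}$, robustness from $C$ holds on a dense $G_\delta$ subset of $\{f\in C^r(\Omega,\R^n):f(X\times U)\subseteq\interior X\}$.
\item Almost surely, if a random series lies in $\Sys$, then all its sufficiently long partial sums satisfy items (1) and (2) of Theorem~\ref{thm:main}, each with its own constant. This applies in particular to the polynomial truncations of a random power series.
\end{enumerate}
\end{cor}

\begin{proof}
Item (1) follows from Proposition~\ref{prop:basic}, since negligible sets have dense complement in $\E$, and $\E$ is dense in $C^r$.

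For item (2), use the notation of the last proof, with $\Psi$ the integral functional. If the series lies in $\Sys$, then almost surely it lies in one of the countably many balls $\mathcal V$, and so do its long partial sums. By Lemma~\ref{lem:fubini}, all sufficiently long partial sums almost surely avoid $\mathcal N\cap\mathcal V$. They therefore satisfy item (2) of the theorem, which implies item (1).
\end{proof}

Next we consider the usual grid abstraction. Partition $X$ into $O(\delta^{-n})$ cells of diameter at most $\delta$. Draw an arrow from a cell $Q$ to a cell $Q'$ whenever $f(Q\times U)$ meets $Q'$. Further arrows are allowed, to account for numerical error, but only when $\dist(f(Q\times U),Q')<\delta$. Let $O_\delta$ be the union of the cells that can be reached along arrows from a cell meeting $C$.

\begin{cor}\label{cor:grid}
Fix $C$. For almost every $f\in\Sys$ there is an $M'$ such that, for all small $\delta$,
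\[
\reach[f,C]\subseteq O_\delta\subseteq\B_{M'\delta^{1/(n+1)}}(\reach[f,C]).
\]
Thus $O(\epsilon^{-n(n+1)})$ cells suffice for an outer approximation with error $\epsilon$.
\end{cor}

\begin{proof}
The first inclusion is clear. Along a path of cells, choose a point in each cell that witnesses its outgoing arrow, and any point in the last cell. These points form a $2\delta$-chain. If the path has at least one arrow, replace the first point by a point of $C$ in the same cell. This shows that $O_\delta\subseteq\B_{2\delta}(C)\cup\CR_{(2+\|f\|_1)\delta}[f,C]$. Now apply Theorem~\ref{thm:main}.
\end{proof}

Finally we return to the long-term behavior studied in \cite{FL}. A minimal set is a nonempty closed invariant subset of $X$ that contains no smaller such set. It is Lyapunov stable if each of its neighborhoods in $X$ contains an invariant neighborhood.

\begin{cor}\label{cor:minimal}
Almost every $f\in\Sys$ has the following properties.
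\begin{enumerate}
\item The points from which $f$ is robust form a dense $G_\delta$ subset of $X$ with full Lebesgue measure in $X$.
\item There are finitely many minimal sets. Each has nonempty interior and is Lyapunov stable.
\end{enumerate}
\end{cor}

\begin{proof}
Fix a countable dense set $X_0\subseteq X$. Almost every $f$ is regular and robust from every point of $X_0$. Item (1) follows from this, item (2) of Proposition~\ref{prop:basic}, and Fubini's theorem applied to Theorem~\ref{thm:main} with $C=\{x\}$.

For item (2), we claim that each $x\in X$ has a neighborhood in $X$ whose points can all reach a common open ball. Follow the trajectory from $x$ with all inputs equal to $0$. If it is not singular, the claim follows from the implicit function theorem. If it is singular, apply Lemma~\ref{lem:half} to a good window, with $g=f$, $\xi=0$ and $\epsilon=1/2$. Each point near $x$ then reaches a translate of a fixed nonempty open set, and the translation depends continuously on the point. This proves the claim.

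By compactness, there are finitely many balls such that every nonempty invariant set contains one of them. Distinct minimal sets are disjoint. So there are finitely many, and each has nonempty interior.

A minimal set $A$ therefore contains some $x\in X_0$, and $A=\overline{\reach[f,x]}$. Given $\epsilon>0$, robustness gives $\delta>0$ with $\CR_\delta[f,x]\subseteq\B_\epsilon(A)$. The endpoints of the $\delta$-chains of positive length from $x$ form an invariant set that is open in $X$. This set contains the closure of $f(\reach[f,x]\times U)$, which equals $A$ by minimality. Hence $A$ is Lyapunov stable.
\end{proof}

The exceptional sets in Theorem~\ref{thm:thin} and in item (1) of Corollary~\ref{cor:minimal} cannot be removed.

\begin{example}
Let $X=[-1,2]$, $U=[-1,1]$ and
\[
f(x,u)=x+\frac{x^2(1-x)}{20}+\frac{u-1}{100}.
\]
Every $g$ near $f$ is increasing in both variables on $X\times U$ and has no singular trajectories, so it is regular. Let $\mu(g)=\min_{|x|\le1/2}(g(x,1)-x)$. The minimum is attained at a single point $x_g$ near $0$.

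On the hypersurface $\mu(g)=0$, trajectories from $-1$ never pass $x_g$, while chains do. So these systems are not robust from $-1$. If $\mu(g)<0$, then $g(\cdot,1)$ has a repelling fixed point just to the right of $x_g$. Trajectories from this point never move to its right, while chains do. So on a nonempty open set of systems there is an initial state from which robustness fails.
\end{example}

\section{Discussion and Conclusions}

For smooth systems with a continuous input, whether robustness is a restrictive hypothesis depends on the order of the quantifiers. Robustness from every initial state fails on open sets of systems, in agreement with \cite{FL}. Robustness from a prescribed initial set, which is what a verification problem needs, holds almost surely. So does the Lyapunov stability of all minimal sets. In particular, the hypothesis of Collins's computability theorem is almost always satisfied in this setting.

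The results have limits. The constant $M$ depends on the system, and the proof gives no way to compute it. Corollary~\ref{cor:grid} is therefore a convergence rate and not a stopping rule. The random perturbation acts on the whole map, so we make no claim about almost every member of a smaller class, such as control-affine systems or polynomials of a fixed degree. The proof also needs a continuum of input values, and it does not apply to uncontrolled or switched systems.

Two questions seem natural. Does robustness from a given initial set hold on an open and dense set of smooth systems? And can the exponent $1/(n+1)$ in item (2) of Theorem~\ref{thm:main} be replaced by $1$, as it can for each fixed safety margin?

\end{document}
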